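# The Polynomial-Time Sample Complexity of Properly Learning Bounded-Width Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples an efficient algorithm needs in order to fit an Ising model that is close to the true one in total variation. The true model has $p$ spins, at most $k$ edges, no external field and bounded width. No mixing or correlation decay is assumed. With unlimited computation, about $k$ samples suffice. We give a polynomial-time algorithm that reaches error $\varepsilon$ from $O(p^2\log(p/\varepsilon)/\varepsilon^2)$ samples, which is minimax optimal for dense graphs up to the logarithm. For sparse graphs, penalized regression needs $O(k^2\log p/\varepsilon^2)$ samples. We then prove that the exponent two is optimal. For every $\kappa>0$ there are a constant width and a constant accuracy for which no polynomial-time algorithm that outputs an Ising model succeeds with $k^{2-\kappa}$ samples, unless NP = RP. This holds for $p=\lceil k^c\rceil$ with any fixed $c\ge1$, even if the output may be dense and have unbounded couplings. Thus a $k$-to-$k^2$ gap between statistical and efficient estimation follows from a worst-case assumption alone.

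## 1 Introduction

Many estimation problems amount to minimizing a loss under a sparsity constraint. The hope behind greedy and convex methods is that a fast algorithm can match the accuracy of the constrained minimizer. Nguyen, Chin and Tran [1] develop this idea for general losses and apply it to two graphical models. For Gaussian models, they minimize the full negative log-likelihood under a budget on the total number of edges. For Ising models, whose likelihood is intractable, they minimize a separate conditional loss at each node. In this paper, we ask what efficient computation costs when the goal is to recover the Ising distribution itself.

For a symmetric matrix $\theta$ with zero diagonal, let
$$P_\theta(x)\propto e^{H_\theta(x)},\qquad H_\theta(x)=\sum_{a<b}\theta_{ab}x_ax_b,\qquad x\in\{\pm1\}^p .$$
The *width* of the model is $\max_a\sum_b|\theta_{ab}|$. Let $\mathcal I(p,k,\lambda)$ be the class of models with width at most $\lambda$ and at most $k$ edges. An algorithm *learns* this class to accuracy $\varepsilon$ if, given independent samples from any member $P$, it returns with probability at least $2/3$ an Ising model $\widehat P$ with $\mathrm{TV}(P,\widehat P)\le\varepsilon$. The output may have arbitrary rational couplings and external fields.

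For fixed $\lambda$ and $\varepsilon$, and ignoring logarithms, our results are as follows.

| Type of learner | Samples | Reference |
|---|---|---|
| Unlimited computation | $k$ suffice | Proposition 1 |
| Polynomial time | $\min(k,p)^2$ suffice | Theorem 1, Proposition 2 |
| Polynomial time, if NP ≠ RP | $\min(k,p)^{2-\kappa}$ do not suffice | Theorem 2 |

In the last row, $k$ and $p$ are polynomially related, and $\lambda$ and $\varepsilon$ depend on $\kappa$. The two theorems are our contribution, and the two propositions follow from standard arguments.

Both theorems concern the same difficulty. At low temperature, a model can have a phase that never appears in the data. Small errors in many couplings can add up on that phase and make it dominate the fitted model. Our algorithm prevents this by estimating the couplings with almost no bias. Our lower bound hides such a phase behind a satisfiability problem.

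**Connections to previous work.** The graph of a bounded-width model with edge strengths bounded below can be learned in polynomial time from $O(\log p)$ samples [2, 3, 4]. Error bounds in Frobenius norm are given in [5]. Converting a Frobenius error of $p/\sqrt n$ into total variation through the worst-case energy error requires about $p^4$ samples.

Devroye, Mehrabian and Reddad [6] determined the minimax rate in total variation, using an inefficient estimator. Efficient and nearly optimal learners are known for trees [7]. The closest work to Theorem 1 is that of Daskalakis, Kandiros and Yao [8], who analyze pseudo-likelihood in total variation, both under a modified log-Sobolev inequality and under bounded width. We know of no earlier polynomial-time bound of order $p^2$ for all bounded-width models.

Recovering parameters from the sufficient statistics alone is hard [9, 10], although higher moments restore tractability [11]. Risteski and Vuong [12] study the hardness of learning to *sample*, which our learner is not asked to do. Bezáková et al. [13] prove, assuming NP ≠ RP, that identity testing is hard at super-logarithmic width. Their reduction simulates samples without solving the encoded instance, and so does ours. The familiar $k$-to-$k^2$ gap in sparse principal component analysis rests on the planted clique conjecture [14].

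We borrow several tools. The algorithm combines the exponential weights of [3], doubly robust odds-ratio estimation [15] and double cross-fitting [16]. Its variance bounds use an identity of Chatterjee [17]. The reduction uses phases as logical bits, as in [18], and a version of the private circuits of Ishai, Sahai and Wagner [19].

**Roadmap.** Section 2 presents the algorithm and its guarantee. Section 3 treats sparse graphs, and Section 4 proves the lower bound. We conclude in Section 5. Two supporting lemmas are proved in the Appendix.

**Notation.** We write $|v|$ and $|v|_1$ for the Euclidean and $\ell_1$ norms, and $\widehat{\mathbb E}$ for an empirical mean. In Sections 2 and 3, $\|f\|$ is the norm in $L^2(P_\theta)$, and $c$, $C$, $\lesssim$ and $O(\cdot)$ involve constants depending only on $\lambda$. We put
$$h_a(x)=\sum_b\theta_{ab}x_b,\qquad s_a(x)=x_a-\tanh h_a(x),$$
so that $\mathbb E[s_a\mid X_{-a}]=0$. For a linear form $g$, the form $g^{(b)}$ is obtained by deleting the term in $x_b$.

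## 2 Debiased neighborhood regression algorithm

The algorithm first regresses each spin on the others, twice and on independent data. It then re-estimates each coupling as a weighted log odds ratio, in which the weights cancel the influence of the remaining spins.

**Algorithm 1: Debiased neighborhood regression**

- **input:** $\lambda$ and three independent batches of $n$ samples.
- **regress:** On batch 1, for each $a$, minimize $\widehat{\mathbb E}[\log\cosh g(X)-X_ag(X)]$ to accuracy $n^{-2}$ over linear forms $g=\langle v,x_{-a}\rangle$ with $|v|\le\lambda+1$. Call the result $\hat h_a$. Obtain $\hat h'_a$ from batch 2 in the same way.
- **weight:** For $a<b$, let $\omega_{ab}(x)=\exp\big(-x_a\hat h_a^{(b)}(x)-x_b\hat h_b'^{(a)}(x)\big)$.
- **estimate:** On batch 3, compute
$$\hat\theta_{ab}=\frac12\log\frac{\widehat{\mathbb E}[\omega_{ab}\mathbf 1\{X_a=X_b\}]}{\widehat{\mathbb E}[\omega_{ab}\mathbf 1\{X_a\ne X_b\}]},$$
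setting it to zero if either mean vanishes.
- **output:** $\hat\theta$, with entries rounded to precision $1/n$.

The algorithm solves $2p$ convex programs and runs in polynomial time. It never evaluates a partition function.

### 2.1 Consequences of bounded width

Distant spins may be strongly correlated, but their residuals have almost the second moments of independent variables. Define
$$\psi_{ab}(x)=x_ax_b\exp\big(-\theta_{ab}x_ax_b-x_ah_a^{(b)}-x_bh_b^{(a)}\big).$$

**Lemma 1.** *Every model of width at most $\lambda$ has the following properties.*

1. *For all $v$, $|v|\lesssim\|\langle v,X\rangle\|$.*
2. *If $G_a$ is a linear form in $x_{-a}$ for each $a$, then $\|\sum_as_aG_a\|^2\lesssim\sum_a\|G_a\|^2$.*
3. *If $M$ is symmetric with zero diagonal and $|M_{ab}|\le1$, then $\|\sum_bM_{ab}\psi_{ab}\|\lesssim\sqrt p$ for each $a$, and $\|\sum_{a,b}M_{ab}\psi_{ab}\|\lesssim p$.*

The proof is in Appendix 6.1. By part 1, every linear form $g$ satisfies
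$$\sup_x|g(x)|\lesssim\sqrt p\,\|g\|,\qquad \|g^{(b)}\|\lesssim\|g\|.\tag{1}$$

### 2.2 Performance guarantee

**Theorem 1.** *Let $P_\theta$ have width at most $\lambda$, and suppose that $n\ge 60$ and $n\ge Cp^2\log n$. With probability at least $0.9$, the output of Algorithm 1 satisfies*
$$\mathrm{KL}(P_\theta\,\|\,P_{\hat\theta})\le C\,\frac{p^2\log n}{n}.$$

Pinsker's inequality gives the following consequence.

**Corollary 1.** *The zero-field models of width at most $\lambda$ can be learned to accuracy $\varepsilon$ in polynomial time from $O(p^2\log(p/\varepsilon)/\varepsilon^2)$ samples.*

We add two remarks.

1) The minimax lower bound for the complete graph is $\Omega(p^2/\varepsilon^2)$ [6]. The models used there have couplings of order $\varepsilon/p$, and hence bounded width. Corollary 1 is therefore optimal up to its logarithm.

2) The two independent regressions are central to the proof. The leading bias of $\hat\theta_{ab}$ is a product of their errors, and independence makes these products cancel when they are summed over edges.

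For the proof, set
$$\tau=\sqrt{p\log n/n},\qquad \eta=\sqrt p\,\tau .$$
By assumption, $\eta$ is at most a small constant. Give the linear forms in $x_{-a}$ the inner product $\langle f,g\rangle_a=\mathbb E[\operatorname{sech}^2(h_a)fg]$, whose norm is equivalent to $\|\cdot\|$. Let $K_a$ be its reproducing kernel. With $X^1,\dots,X^n$ denoting batch 1, write
$$\delta_a:=\hat h_a-h_a=\nu_a+r_a,\qquad \nu_a=\frac1n\sum_{l}s_a(X^l)K_a(X^l,\cdot).$$
Primes denote the same objects for batch 2. We need two lemmas, which are proved after the theorem.

**Lemma 2.** *With probability at least $1-1/n$, for every $a$,*
$$\|\nu_a\|\lesssim\tau,\qquad\|r_a\|\lesssim\tau^2,\qquad P_\theta\big(|\delta_a(X)|>C\tau\big)\le n^{-4}.$$

We call a batch *good* if these bounds hold. For $y\in\{\pm1\}^p$, let $\Delta(y)=H_{\hat\theta}(y)-H_\theta(y)$.

**Lemma 3.** *Fix good batches 1 and 2. With probability at least $1-1/n$ over batch 3, simultaneously for all $y$,*
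$$\Delta(y)=\widehat{\mathbb E}F_y+B_y(\delta,\delta')+O(\eta^2).$$
*Here $F_y$ does not depend on batch 3, and*
$$\mathbb EF_y=0,\qquad\|F_y\|\lesssim p,\qquad\sup|F_y|\lesssim p^2.\tag{2}$$
*The form $B_y$ is bilinear, depends only on $\theta$ and $y$, and satisfies $|B_y(g,g')|\lesssim\sum_{a,b}\|g_a\|\|g'_b\|$.*

*Proof of Theorem 1.* If $F$ satisfies (2), then $|F|/(n\eta)\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ therefore gives
$$\mathbb E\,e^{|\widehat{\mathbb E}F|/\eta}\le2\exp\big(Cp^2/(n\eta^2)\big)\lesssim1.\tag{3}$$

Fix $y$, and decompose
$$B_y(\delta,\delta')=B_y(\nu,\delta')+B_y(r,\nu')+B_y(r,r').$$
For good batches, the last term is $O(p^2\tau^4)=O(\eta^4)$.

For the first term, fix a good batch 2. By the Riesz representation theorem, $B_y(g,\delta')=\sum_a\langle g_a,G_a\rangle_a$ for linear forms $G_a$ in $x_{-a}$ with $\|G_a\|\lesssim p\tau$. The reproducing property gives
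$$B_y(\nu,\delta')=\frac1n\sum_l\sum_as_a(X^l)G_a(X^l).$$
The function $\sum_as_aG_a$ has mean zero. Its norm is $O(p\eta)$ by Lemma 1, and its supremum is $O(p^2\eta)$ by (1). Hence (3) applies to it. Exchanging the batches gives the same bound for $B_y(r,\nu')$ whenever batch 1 is good.

Let $\mathcal G$ be the event that both batches are good and that Lemma 3 holds. This event does not depend on $y$. Applying Hölder's inequality to the three random terms gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{|\Delta(y)|/(3\eta)}\big]\lesssim1\qquad\text{for every }y.$$
Average over $Y\sim P_\theta$ and apply Markov's inequality. With probability at least $0.9$, we obtain $\mathbb E_Ye^{|\Delta(Y)|/(3\eta)}\lesssim1$. For $\eta\le1/6$ we have $e^t-1-t\lesssim\eta^2e^{|t|/(3\eta)}$, and so
$$\mathrm{KL}(P_\theta\|P_{\hat\theta})=\log\mathbb E_Ye^{\Delta}-\mathbb E_Y\Delta\le\mathbb E_Y[e^\Delta-1-\Delta]\lesssim\eta^2.\qquad∎$$

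*Proof of Lemma 2.* Fix $a$, and let $\phi(x)$ be the vector of values of an orthonormal basis for $\langle\cdot,\cdot\rangle_a$. By (1), $|\phi(x)|^2\lesssim p$. Set
$$q=\widehat{\mathbb E}[s_a\phi],\qquad S=\widehat{\mathbb E}[\operatorname{sech}^2(h_a)\phi\phi^T],$$
so that $\nu_a=\langle q,\phi\rangle$. The vector Hoeffding and matrix Bernstein inequalities give $|q|\lesssim\tau$ and $\|S-I\|_{\rm op}\lesssim\tau$, except with probability $n^{-8}$.

For a fixed $x$, the terms $s_a(X^l)K_a(X^l,x)$ are centered, with variance and absolute value $O(p)$. Bernstein's inequality gives $|\nu_a(x)|\lesssim\tau$, except with probability $n^{-8}$. This has two consequences.

- By Markov's inequality, $P_\theta(|\nu_a|>C\tau)\le n^{-4}$, except with probability $n^{-4}$.
- Conditioning on one sample, whose own contribution is $O(p/n)$, shows that $\max_l|\nu_a(X^l)|\lesssim\tau$, except with probability $n^{-7}$.

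On these events, the gradient of the empirical loss at $h_a+\nu_a$ is
$$-q+Sq+\widehat{\mathbb E}[O(\tau^2)\phi].$$
Its norm is $O(\tau^2)$, because $\widehat{\mathbb E}\phi\phi^T\preceq CS$. By (1), the Hessian is at least $cI$ within distance $c/\sqrt p$ of $h_a$.

At distance $t\le c/(2\sqrt p)$ from the feasible point $h_a+\nu_a$, the loss therefore increases by at least $ct^2-C\tau^2t$. This exceeds $n^{-2}$ at $t=C'\tau^2$. Convexity now gives $\|r_a\|\lesssim\tau^2$. Finally, $\sup|r_a|\lesssim\sqrt p\,\tau^2\le\tau$. A union bound over $a$ completes the proof. ∎

*Proof of Lemma 3.* Fix $a<b$, and abbreviate $u=\delta_a^{(b)}$ and $v=\delta_b'^{(a)}$. Neither depends on $x_a$ or $x_b$. By Lemma 2 and (1), both are uniformly bounded and have $L^4$ norm $O(\tau)$.

Given the other spins, $(X_a,X_b)$ has the law
$$Z_{ab}^{-1}\exp\big(\theta_{ab}x_ax_b+x_ah_a^{(b)}+x_bh_b^{(a)}\big),\qquad c\le Z_{ab}\le C.$$
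Put $z_{ab}=\mathbb EZ_{ab}^{-1}$ and $W_{ab}=(z_{ab}Z_{ab})^{-1}$. Summing over the two spins gives the exact identity
$$A_\pm:=\mathbb E[\omega_{ab}\mathbf 1\{X_aX_b=\pm1\}]=2z_{ab}e^{\pm\theta_{ab}}\,\mathbb E[W_{ab}\cosh(u\pm v)].$$
Expanding the hyperbolic cosine, we get
$$\tfrac12\log(A_+/A_-)=\theta_{ab}+\mathbb E[W_{ab}uv]+O(\tau^4).$$

With probability at least $1-1/n$, all empirical versions of $A_\pm$ have error $O(\sqrt{\log n/n})$. Linearizing the logarithms yields
$$\hat\theta_{ab}-\theta_{ab}=\widehat{\mathbb E}\zeta_{ab}+\mathbb E[W_{ab}uv]+O(\tau^4+\log n/n),\qquad \zeta_{ab}=\frac{x_ax_b\,\omega_{ab}}{2A_{x_ax_b}}.$$
This is the claimed expansion, with
$$F_y=\sum_{a<b}y_ay_b\zeta_{ab},\qquad B_y(g,g')=\sum_{a<b}y_ay_b\,\mathbb E[W_{ab}\,g_a^{(b)}g_b'^{(a)}].$$

Only the bound on $\|F_y\|$ remains to be checked. Let $\delta_{ab}$ be the coefficient of $x_b$ in $\delta_a$. Then
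$$\zeta_{ab}=\frac{\psi_{ab}}{4z_{ab}}\,(1-x_a\delta_a-x_b\delta_b')+O\big(|\delta_{ab}|+|\delta'_{ba}|+\delta_a^2+\delta_b'^2+\tau^2\big).$$
We bound the three kinds of terms in $F_y$ separately.

- The leading terms have total norm $O(p)$, by Lemma 1.
- The terms linear in $\delta_a$ sum to $x_a\delta_af_a$, where $\|f_a\|\lesssim\sqrt p$ and $|f_a|\lesssim p$. By Lemma 2, $\|\delta_af_a\|\lesssim\tau\sqrt p+pn^{-2}\lesssim1$. Summing over $a$ gives $O(p)$, and the same holds for $\delta'$.
- Since $\sum_b|\delta_{ab}|\lesssim\sqrt p\,\tau$, the remainders have total norm $O(p\eta+p^2\tau^2)=O(p)$. ∎

## 3 An alternative approach for sparse graphs

Algorithm 1 makes no use of sparsity. We now record what sparsity provides, first without and then with a constraint on running time.

**Proposition 1.** *With unlimited computation, $\mathcal I(p,k,\lambda)$ can be learned to accuracy $\varepsilon$ from $O(k\log(p/\varepsilon)/\varepsilon^2)$ samples.*

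*Proof.* Round each coupling toward zero to a multiple of $c\varepsilon/k$. This changes the Hamiltonian by at most $c\varepsilon$, and yields a total variation cover of logarithmic size $O(k\log(p/\varepsilon))$. Apply minimum-distance selection to this cover [20]. ∎

**Proposition 2.** *The class $\mathcal I(p,k,\lambda)$ can be learned to accuracy $\varepsilon$ in polynomial time from $O(k^2\log p/\varepsilon^2)$ samples.*

*Proof.* We use the usual restricted strong convexity argument [21]. Let $\mu=C\sqrt{\log p/n}$. At node $a$, minimize the loss of Algorithm 1 plus $\mu|v|_1$, subject to $|v|_1\le\lambda$.

With high probability, every gradient coordinate at the true parameter is at most $\mu/2$ in absolute value, and every empirical second moment has error at most $\mu$. Let $e$ be the error at node $a$, and let $T$ be the set of its $d_a$ neighbors. Optimality gives
$$c\,\widehat{\mathbb E}\langle e,X\rangle^2\le\tfrac32\mu|e_T|_1-\tfrac12\mu|e_{T^c}|_1 .$$
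Hence $|e|_1\le4\sqrt{d_a}\,|e|$. When $\mu k$ is small, Lemma 1 gives
$$\widehat{\mathbb E}\langle e,X\rangle^2\ge c|e|^2-\mu|e|_1^2\ge c|e|^2/2 .$$
It follows that $|e|_1\lesssim\mu d_a$. Read each coupling from the regression at its smaller endpoint. The resulting Hamiltonian has uniform error $O(\mu k)$, which is at most $c\varepsilon$ at the stated sample size. ∎

## 4 Hardness of learning from subquadratically many samples

The gap between the two propositions cannot be closed efficiently.

**Theorem 2.** *For every $\kappa\in(0,1)$ there are constants $\lambda<\infty$ and $\varepsilon>0$ with the following property. Fix $c\ge1$. If a randomized polynomial-time algorithm learns $\mathcal I(\lceil k^c\rceil,k,\lambda)$ to accuracy $\varepsilon$ from $\lceil k^{2-\kappa}\rceil$ samples for all $k$, then NP = RP.*

Since the classes grow with $k$, the case $c=1$ also rules out $p^{2-\kappa}$ samples whenever $k\ge p$.

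The proof builds a model with a *visible* phase that is easy to sample and a heavier *hidden* phase that encodes a satisfying assignment. We suppress the hidden phase with weak edges that are undetectable from $k^{2-\kappa}$ samples. The data can then be simulated without knowing the assignment. A successful learner must also suppress the hidden phase, and we show that any quadratic Hamiltonian that does so reveals the assignment.

### 4.1 The construction

Fix an odd integer $D>150/\kappa$. In this section, constants depend only on $D$, and $o(1)$ refers to $m\to\infty$. We identify bits with signs and write $\chi_T(\sigma)=\prod_{i\in T}\sigma_i$.

Let $\Phi$ be a formula on $\ell$ variables with a unique satisfying assignment $w\in\mathbb F_2^\ell$. Choose a multiple $m$ of $D$, proportional to the size of $\Phi$, with $m\ge2\ell$. Put
$$N=(m/D)^D,$$
and let $L$ be the least odd integer that is at least $m^{18}$.

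**Logical layer.** Draw $A\in\mathbb F_2^{m\times\ell}$ uniformly. It has full column rank with probability $1-o(1)$, and we assume this for now. Set $\sigma^\star=Aw$.

Using a left inverse of $A$, build a circuit of size $O(m^2)$ that accepts $(\sigma,z)\in\mathbb F_2^m\times\mathbb F_2^{2m}$ exactly when
$$z=0\quad\text{or}\quad\sigma=\sigma^\star .$$
Building this circuit does not require $w$. The next lemma, proved in Appendix 6.2, conceals its computation from quadratic statistics.

**Lemma 4.** *One can efficiently construct $O(m^2)$ bits, including $\sigma$, and a quadratic polynomial $U$ in these bits, with the following properties.*

1. *$U$ takes nonnegative integer values, and its coefficients have total absolute value $O(m^2)$.*
2. *The zeros of $U$ form classes of equal size, one for each accepted pair $(\sigma,z)$.*
3. *Given an accepted pair, a uniform element of its class can be sampled efficiently. Each of its bits is a function of $O(1)$ members of a family of independent uniform bits.*
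4. *Each bit is associated with at most two coordinates of $\sigma$. Within a class, the joint law of any two bits is an efficiently computable function of their associated coordinates alone.*

Call a zero of $U$ *visible* if $z=0$, and *hidden* otherwise. The ratio of hidden to visible zeros is
$$(2^{2m}-1)/2^m\ge2^{m-1}.\tag{4}$$

To avoid external fields, add a reference sign $b_0$, and represent logical bit $g$ as $b_0b_g$. Then $U$ is a constant plus a multilinear quadratic form in the signs $b_g$. Let $G=O(m^2)$ be the number of signs.

We next define an auxiliary Ising model $Q$ in three steps.

**Cores.** Represent each sign by a separate Curie–Weiss model on $L$ spins, with couplings $\beta/L$. Let $u_g$ be the average spin of core $g$, and let $b_g=\operatorname{sign}u_g$.

Let $u_\beta$ be the positive solution of $u=\tanh(\beta u)$. Choose a rational $\beta>1$ such that
$$(\tanh\beta)^{D^2}\ge\tfrac12,\qquad u_\beta\ge1-\tfrac1{16D}.$$
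Take a rational $\bar u$ within $m^{-6}$ of $u_\beta$. Call a configuration *typical* if $\big||u_g|-\bar u\big|\le2m^{-6}$ for every core.

On $[0,1]$, the Curie–Weiss free energy has a unique, nondegenerate maximum at $u_\beta$. The standard binomial estimates therefore give
$$Q(\text{atypical})\le CGL^2e^{-cLm^{-12}}\le e^{-c'm^6}.\tag{5}$$

**Trees.** For $i\le m$ and $j\le L$, root a full binary tree of depth $d=\lceil\log_2N\rceil$ at spin $j$ of the core representing $\sigma_i$. Give each tree edge the coupling $\beta$. Since $d\le D\log_2m$,
$$(\tanh\beta)^{Dd}\ge1/m.\tag{6}$$

**Readers.** Partition $\{1,\dots,m\}$ into $D$ equal parts. Let $\mathcal T$ consist of the $N$ sets containing one element of each part.

For each $j\le L$ and $T\in\mathcal T$, select one unused leaf in each tree $(i,j)$ with $i\in T$. Call these leaves $t_1,\dots,t_D$. For every $e\in\{\pm1\}^D$, add a *reader* spin $y_e$, coupled to each $t_r$ with strength $\beta_0e_r$.

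Summing over these readers gives $\prod_e2\cosh(\beta_0\langle e,t\rangle)$, which does not depend on $t$. Thus $Q$ can be generated in order: first the independent cores, then the trees, and then the readers. Define
$$R_{j,T}=2^{-D}\sum_e e_1\cdots e_D\,y_e\in[-1,1].$$
By symmetry, $\mathbb E_Q[R_{j,T}\mid t]=\gamma\,t_1\cdots t_D$, where
$$\gamma=2^{-D}\sum_ee_1\cdots e_D\tanh\Big(\beta_0\sum_re_r\Big)=\tanh^{(D)}(0)\,\beta_0^D+O(\beta_0^{D+2}).$$
The odd derivatives of $\tanh$ at zero do not vanish. We can therefore fix a positive rational $\beta_0\le2^{-D}$ with $\gamma\ne0$.

This completes $Q$, which has $p_0=O(mLN)$ spins.

**The two phases.** Let $V$ and $V'$ be the typical configurations whose logical bits form a visible zero and a hidden zero, respectively. Write
$$\Pi=Q(\cdot\mid V),\qquad\Pi'=Q(\cdot\mid V').$$

Both laws can be generated from a common source of noise. Let $\xi$ consist of a uniform sign $b_0$ and a sample from $Q$ conditioned to be typical with all cores positive. Independently draw a uniform visible zero, for $\Pi$, or a uniform hidden zero, for $\Pi'$. Multiply each core, together with its trees, by the required sign. Then relabel the readers, multiplying each index $e$ coordinatewise by the signs of its $D$ cores.

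For fixed $\xi$, each spin is thus a function of one logical bit or of at most $D$ coordinates of $\sigma$. Moreover,
$$R_{j,T}=\chi_T(\sigma)\cdot(\text{a function of }\xi).\tag{7}$$

**The target model.** Let $\widetilde U$ be $U$ with each $b_g$ replaced by $u_g/\bar u$. It is quadratic in the spins. We have $|\widetilde U|=O(m^2)$ everywhere, and $|\widetilde U-U|=O(m^{-4})$ on typical configurations.

For $\alpha=(j,T,T')$, put
$$\varphi_\alpha=-\chi_T(\sigma^\star)\chi_{T'}(\sigma^\star)R_{j,T}R_{j,T'}.$$
Let $K=4L^2p_0$ and $\rho=L/K\le1/N$. Draw $\alpha_1,\dots,\alpha_K$ independently and uniformly, and define
$$f_t=\rho\sum_{s\le t}\varphi_{\alpha_s},\qquad P\propto Q\cdot\exp(-m^3\widetilde U+f_K).$$
The terms of $f_K$ are the weak edges. Only they depend on knowledge of $w$.

The model $P$ has no external field and has $O(m^{55}N)$ edges. Set $k=m^{56}N$, and pad all models with isolated spins until there are $\lceil k^c\rceil$ spins. We include these spins in $\xi$. Since $\kappa D>150$, the sample size $n=\lceil k^{2-\kappa}\rceil$ satisfies
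$$nL^2/N^2=O(m^{148}N^{-\kappa})=o(1).\tag{8}$$

### 4.2 Proof of Theorem 2

The first of the next two lemmas shows that the data can be simulated. The second shows that a successful output carries information about $\sigma^\star$.

**Lemma 5.** *With probability $1-o(1)$ over the weak edges:*

- *$P$ has width at most $\lambda=3\beta+2$;*
- *$|\log(P/\Pi)|\le5$ on a set of $\Pi$-probability $1-o(1)$.*

*Moreover, the law of $n$ samples from $P$, averaged over the weak edges, can be simulated to total variation error $o(1)$ in polynomial time from $\Phi$ and $A$ alone.*

Let $\widehat H$ be the Hamiltonian returned by the learner, and let $H_Q$ be that of $Q$. Define
$$F_\xi(\sigma)=\mathbb E_\Pi[\widehat H-H_Q\mid\sigma,\xi]-\mathbb E_\Pi[\widehat H-H_Q\mid\xi].$$
By Lemma 4(4), this is a polynomial of degree at most $2D$ in $\sigma$. Its coefficients can be computed in polynomial time without $w$. Below, $\|\cdot\|_2$ refers to uniform $\sigma$.

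**Lemma 6.** *There is a constant $\varepsilon>0$ with the following property. Suppose that $P$ satisfies the density bound in Lemma 5 and that $\mathrm{TV}(P,\widehat P)\le\varepsilon$. Then, for large $m$, with probability at least $0.8$ over $\xi$,*
$$\|F_\xi\|_2\le12,\qquad|F_\xi(\sigma^\star)|\ge m/3.\tag{9}$$

*Proof of Theorem 2.* Draw $A$, run the learner on simulated data, and draw $\xi$. Form the polynomial
$$g=F_\xi^2/\|F_\xi\|_2^2 .$$
If $F_\xi=0$, if $A$ is rank deficient, or if the learner returns no model, set $g=1$ instead.

In every case, $g$ is nonnegative, has mean one and has degree at most $4D$. In particular, its Fourier coefficients satisfy $|\hat g_S|\le1$.

Given $\widehat H$ and $\xi$, the event (9) does not depend on the weak edges. By Lemmas 5 and 6, it has probability at least $1/2$ in the simulation. On this event, $g(\sigma^\star)\ge(m/36)^2$. Since $g\ge0$ on all runs, for large $m$ we obtain
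$$\sum_{1\le|S|\le4D}\mathbb E\big[\hat g_S\,\chi_S(\sigma^\star)\big]=\mathbb Eg(\sigma^\star)-1\ge1.\tag{10}$$

Observe that $\chi_S(\sigma^\star)=(-1)^{\langle A^T\mathbf 1_S,w\rangle}$. We can therefore predict $(-1)^{\langle r,w\rangle}$ from $r\in\mathbb F_2^\ell$ as follows.

1. Choose $S$ uniformly among the sets appearing in (10).
2. Choose $A$ uniformly subject to $A^T\mathbf 1_S=r$.
3. Compute $g$, and output a random sign with mean $\hat g_S$.

When $r$ is uniform, $A$ is uniform and independent of $S$. By (10), the predictor has correlation at least $m^{-4D}$ with $(-1)^{\langle r,w\rangle}$.

The Goldreich–Levin theorem [22] converts a predictor with inverse-polynomial correlation into a polynomial-time algorithm that lists $w$ with probability at least $1/2$. We test each listed assignment against $\Phi$. This solves uniquely satisfiable formulas in randomized polynomial time, and the Valiant–Vazirani theorem [23] gives NP = RP. ∎

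*Proof of Lemma 5.* We proceed in four steps.

*Step 1: the weak edges.* Define
$$\Psi_j=\frac1N\sum_T\chi_T(\sigma^\star)R_{j,T},\qquad\bar f=-\sum_j\Psi_j^2 .$$
The mean of $f_t(x)$ over the weak edges is $(t/K)\bar f(x)$. Hoeffding's inequality and a union bound over configurations show that, for each $t$,
$$\sup_x|f_t-(t/K)\bar f|\le1,\tag{11}$$
except with probability $2^{p_0+1}e^{-2p_0}$. The sum of these probabilities over $t$ is $o(1)$.

Hoeffding's inequality also shows that, with probability $1-o(1)$, each reader appears in at most $K/L$ weak terms. The weak edges then add at most $1$ to its width. The term $m^3\widetilde U$ adds $O(m^5/L)$ to the width of a core spin. The stated width follows.

*Step 2: the visible phase dominates.* Assume (11), so that $f_K\le1$. By (7) and the uniformity of $\sigma$ under $\Pi$,
$$\mathbb E_\Pi[-\bar f]\le L/N=o(1).\tag{12}$$
We compare the masses of four sets under the measure $Q\exp(-m^3\widetilde U+f_K)$.

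- The set $V$ has mass at least $c\,2^{-G}$, by (12) and Jensen's inequality.
- The atypical configurations have mass at most $e^{-c'm^6+O(m^5)}$, by (5).
- The typical configurations with $U\ge1$ have mass at most $e^{2-m^3}$.
- The set $V'$ has mass at most $e^{-cm^{16}}$, as we now show.

Fix core spins consistent with $V'$. In each core, the fraction of spins that disagree with its sign is at most $1/(16D)$. Apply Markov's inequality within each of the $D$ parts. For at least $3L/4$ indices $j$, every part has disagreement fraction at most $1/4$ at position $j$. For these indices, (6) gives
$$\big|\mathbb E_Q[\Psi_j\mid\text{cores}]\big|\ge|\gamma|(\tanh\beta)^{Dd}\,2^{-D}\ge c/m .$$
Given the cores, the variables $\Psi_j$ are independent. Using $e^{-t}\le1-t/2$ on $[0,1]$, we conclude that $\mathbb E_Q[e^{\bar f}\mid\text{cores}]\le e^{-cL/m^2}$. This proves the fourth bound.

Since $G=O(m^2)$, the four bounds imply $P(V^c)\le e^{-m}$.

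*Step 3: densities.* Define laws on $V$ by
$$\mu_t\propto\Pi\exp(-m^3\widetilde U+f_t).$$
Then $\mu_K=P(\cdot\mid V)$. On $V$, we have $m^3\widetilde U=o(1)$. By (11) and (12), the normalizing constant of $\mu_t$ lies in $[e^{-2},e^2]$, and so $\mu_t\le e^4\Pi$.

The set $\{\bar f\ge-1\}$ has $\Pi$-probability $1-o(1)$. On it, $|\log(P/\Pi)|\le5$.

The law $\Pi$ can be sampled efficiently without $w$, by drawing each core's magnetization first. Rejection sampling then produces samples from $\mu_0$, with exponentially small error.

*Step 4: adding one weak term at a time.* Fix $\alpha_1,\dots,\alpha_t$ satisfying (11), and write $\mu=\mu_t$. Let $\alpha,\alpha'$ be independent and uniform.

By (7), $\mathbb E_\Pi[\varphi_\alpha\varphi_{\alpha'}]$ vanishes unless the two triples have the same symmetric difference $T\triangle T'$. In each part, such a coincidence has probability at most $3(D/m)^2$. Its overall probability is therefore at most $3^D/N^2$. Using $\mu\le e^4\Pi$, we obtain
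$$\|\mathbb E_\alpha\varphi_\alpha\|_{L^2(\mu)}^2=O(N^{-2}),\qquad\|\mathbb E_\alpha\,\varphi_\alpha\otimes\varphi_\alpha\|_{L^2(\mu\otimes\mu)}^2=O(N^{-2}).$$
Centering is an orthogonal projection, so the second bound gives $\mathbb E_{\alpha,\alpha'}\operatorname{Cov}_\mu(\varphi_\alpha,\varphi_{\alpha'})^2=O(N^{-2})$.

Adding the term $\rho\varphi_\alpha$ multiplies $\mu$ by $1+v_\alpha$, where
$$v_\alpha=\rho(\varphi_\alpha-\mathbb E_\mu\varphi_\alpha)+O(\rho^2).$$
Set $J=\mathbb E_\mu[v_\alpha v_{\alpha'}]$. Since $\rho\le1/N$, the preceding bounds and (8) give
$$\mathbb EJ=O(\rho^2/N^2),\qquad\mathbb EJ^2=O(\rho^4/N^2),\qquad n|J|=O(n\rho^2)=o(1).$$
Consequently,
$$\chi^2\big(\mathbb E_\alpha\mu_{t+1}^{\otimes n}\,\big\|\,\mu^{\otimes n}\big)=\mathbb E(1+J)^n-1\le n\mathbb EJ+n^2\mathbb EJ^2=O(n\rho^2/N^2).$$

Each step changes the averaged law of the data by $O(\sqrt n\,\rho/N)$ in total variation. By (8), the $K$ steps together change it by $O(\sqrt n\,L/N)+o(1)=o(1)$. Replacing $\mu_K$ by $P$ costs at most $ne^{-m}+o(1)$. Thus samples from $\mu_0$ provide the simulation. ∎

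*Proof of Lemma 6.* We use the following fact. If $f$ has degree at most $r$ in independent uniform signs, then
$$\Pr(|f|>B)\le9^{-r}/4\quad\Longrightarrow\quad\|f\|_2\le\sqrt2\,B.\tag{13}$$
Indeed, Bonami's inequality gives $\|f\|_4^2\le3^r\|f\|_2^2$ [24]. By Cauchy–Schwarz, $\|f\|_2^2\le B^2+\|f\|_2^2/2$.

Add a constant to $\widehat H-H_Q$ to obtain the quadratic polynomial $\Gamma$ for which
$$\widehat P=\Pi e^\Gamma\ \text{ on }V,\qquad\widehat P=\frac{Q(V')}{Q(V)}\,\Pi'e^\Gamma\ \text{ on }V'.$$
Let $\Gamma_\xi(\sigma)=\mathbb E_\Pi[\Gamma\mid\sigma,\xi]$. Then $F_\xi$ is $\Gamma_\xi$ minus its mean over $\sigma$.

*The visible phase.* The set where $\widehat P/P\notin[1/2,3/2]$ has $P$-mass at most $4\varepsilon$. The density bound therefore gives
$$\Pi(|\Gamma|>6)\le600\varepsilon+o(1).$$
For fixed $(\sigma,\xi)$, Lemma 4(3) shows that $\Gamma$ has degree at most a constant $r_0$ in independent bits. By Markov's inequality and (13), $|\Gamma_\xi(\sigma)|\le6\sqrt2$ outside a set of pairs $(\sigma,\xi)$ of probability at most $4\cdot9^{r_0}(600\varepsilon+o(1))$.

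Apply Markov's inequality and (13) once more, now to the polynomial $\Gamma_\xi$ of degree at most $2D$. For a sufficiently small constant $\varepsilon$, we get $\|\Gamma_\xi\|_2\le12$ with probability at least $0.9$.

*The hidden phase.* Since $\Gamma$ is quadratic, Lemma 4(4) gives
$$\mathbb E_{\Pi'}[\Gamma\mid\xi]=\Gamma_\xi(\sigma^\star).$$
By (4) and Jensen's inequality,
$$1\ge\widehat P(V')\ge2^{m-1}\,\mathbb E_\xi\,e^{\Gamma_\xi(\sigma^\star)}.$$
Hence $\Gamma_\xi(\sigma^\star)\le-m/2$, except with probability $2^{1-m}e^{m/2}=o(1)$.

When both conclusions hold, the mean of $\Gamma_\xi$ is at most $12$ in absolute value. Subtracting it gives (9). ∎

## 5 Conclusion and discussions

Zero-field Ising models of bounded width can be learned in total variation from about $\min(k,p)^2$ samples in polynomial time. Unless NP = RP, no smaller exponent holds for all constant widths and accuracies. For dense graphs, efficiency costs at most a logarithm. For graphs with at most $p$ edges, it can square the number of samples required.

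The lower bound has three limitations. It concerns learners that return an Ising model, and says nothing about other representations of a distribution. Its width and accuracy depend on $\kappa$. Its hard instances are sparse, but their maximum degree grows. We do not know whether the gap persists at bounded degree, or at which width it first appears. We have also made no attempt to optimize the dependence of the upper bounds on $\lambda$.

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $x^{\oplus c}$ be $x$ with spin $c$ flipped, and put $\partial_cF(x)=F(x)-F(x^{\oplus c})$. Bounded width implies $\|F(X^{\oplus c})\|\lesssim\|F\|$.

If $\mathbb E[f_c\mid X_{-c}]=0$, then $P_\theta f_c$ is odd in $x_c$. It follows that $\mathbb E[f_cF]=\frac12\mathbb E[f_c\,\partial_cF]$ for every $F$. For a sum $F=\sum_cf_c$ of such functions, we get
$$\|F\|^2\le\frac12\sum_c\|f_c\|\,\|\partial_cF\|.\tag{14}$$

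Let $u_a$ denote either $s_a$ or $x_ae^{-x_ah_a}$. Both families are bounded and conditionally centered, and they satisfy
$$|\partial_cu_a|\lesssim\mathbf 1\{a=c\}+|\theta_{ac}|.$$
The matrix $(|\theta_{ac}|)$ has operator norm at most $\lambda$. Therefore (14) gives
$$\Big\|\sum_av_au_a\Big\|\lesssim|v|.\tag{15}$$

*Part 1.* We have $\mathbb E[X_bs_a]=\mathbf 1\{a=b\}\,\mathbb E\operatorname{sech}^2h_a$. By (15),
$$c|v|^2\le\mathbb E\Big[\langle v,X\rangle\sum_av_as_a\Big]\lesssim\|\langle v,X\rangle\|\,|v|.$$

*Part 2.* Let $F=\sum_as_aG_a$, and let $G_{ac}$ be the coefficient of $x_c$ in $G_a$. Then
$$\partial_cF=\sum_a(\partial_cs_a)G_a+2x_c\sum_aG_{ac}\,s_a(x^{\oplus c}).$$
By (15),
$$\|\partial_cF\|\lesssim\|G_c\|+\sum_a|\theta_{ac}|\,\|G_a\|+\Big(\sum_aG_{ac}^2\Big)^{1/2}.$$
Part 1 now gives $\sum_c\|\partial_cF\|^2\lesssim\sum_a\|G_a\|^2$. Apply (14) and Cauchy–Schwarz.

*Part 3.* Take $u_a=x_ae^{-x_ah_a}$, so that $\psi_{ab}=u_au_be^{\theta_{ab}x_ax_b}$. The function $f_a=\sum_bM_{ab}\psi_{ab}$ is conditionally centered in coordinate $a$. It equals $u_a(Mu)_a+O(1)$, so $\|f_a\|\lesssim\sqrt p$ by (15). Next, write
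$$\sum_af_a=u^TMu+\sum_{a,b}M_{ab}u_au_b\big(e^{\theta_{ab}x_ax_b}-1\big).$$
For the first term,
$$\partial_c(u^TMu)=(\partial_cu)^TM\big(u(x)+u(x^{\oplus c})\big),$$
which has norm $O(\sqrt p)$. For the second term, the difference $\partial_c$ is bounded by a constant times
$$\sum_{a,b}|\theta_{ab}|\big(\mathbf 1\{c\in\{a,b\}\}+|\theta_{ac}|+|\theta_{bc}|\big)=O(1).$$
Thus (14) gives $\|\sum_af_a\|^2\lesssim p^2$. ∎

### 6.2 Proof of Lemma 4

Write the circuit using NAND gates with distinct input wires. Call the wires $\sigma_i$ and the constant $1$ *public*, and fix the output wire to the public value $1$. All remaining wires, including the inputs $z$, are *secret*.

Represent a secret wire $a$ by three shares with $a_1+a_2+a_3=a$ over $\mathbb F_2$. Represent a public wire by $(a,0,0)$.

For a gate $c=1+ab$, create nine cells $v=(i,j)$ with $1\le i,j\le3$. Add one bit $r_{vv'}$ for each unordered pair of these cells. At cell $v=(i,j)$, impose the constraint
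$$a_ib_j+c_i\mathbf 1\{j=1\}+\mathbf 1\{i=j=1\}=\sum_{v'\ne v}r_{vv'}.$$

On a connected graph, prescribed vertex parities can be realized by edge bits exactly when they sum to zero. The number of realizations is then independent of the parities. Here the left sides sum to $ab+c+1$. The constraints therefore enforce the gate, and every accepted input has the same number of solutions.

To enforce a cell's constraint quadratically, add a variable $e_\pi\in\{0,1\}$ for each permitted pattern $\pi$ of the bits in that cell. Use the real-valued penalty
$$\Big(\sum_\pi e_\pi-1\Big)^2+\sum_\pi e_\pi\sum_i\mathbf 1\{\text{bit}_i\ne\pi_i\}.$$
This vanishes exactly when the cell's pattern is permitted and $e$ is its indicator. Let $U$ be the sum of these penalties. Properties 1 and 2 follow.

To sample a class, draw two free shares for each secret wire. In each gate, also draw the edge bits outside a fixed spanning tree. Every remaining bit is determined by $O(1)$ of these independent bits. This proves property 3.

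For property 4, note that each bit is either a coordinate of $\sigma$ or a function of the bits in one cell. Any two cells contain at most two shares of each secret wire, and these shares are jointly uniform.

Now condition on all the shares. The edge bits incident to the two cells are uniform subject only to those two cells' constraints. Indeed, the other cells of each gate remain connected, so every such choice has the same number of extensions.

The joint law of the two cells therefore depends only on the public inputs they contain. Each cell contains at most two coordinates of $\sigma$, and the law can be computed by enumerating a bounded number of cases. ∎
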